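\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\tq}{\tilde q}
\newcommand{\tth}{\tilde\theta}
\newcommand{\caly}{\mathcal{Y}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Three Composite Adaptive Tracking Controllers for Fully Actuated
Euler--Lagrange Systems:\\ A Short Stability Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short stability proof for the three composite adaptive controllers
that Cervantes-P\'erez, Romero, Ortega, Santib\'a\~nez and Sandoval proposed
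for fully actuated Euler--Lagrange systems. Under their hypotheses, which
include \emph{interval excitation}, the tracking and parameter errors of all
three converge exponentially. For fixed excitation constants the rate is
independent of the initial error, and for the Slotine--Li type controller so is
the overshoot constant. Matrosov's theorem is replaced by one observation: the
sum of the position and momentum errors is the state of a \emph{stable linear
filter}, driven by the signals that the energy balance already dissipates. For
the two PID-like controllers we show that the overshoot constant cannot, in
general, be independent of the initial error. The global exponential stability
claimed for one of them therefore fails in its usual uniform sense.
\end{abstract}

\section{Introduction}\label{sec1}

Composite adaptive controllers for Euler--Lagrange (EL) systems update their
estimates from both the tracking error and a prediction error \cite{SL89}.
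Extending \cite{RO}, Cervantes-P\'erez \emph{et al.}\ \cite{CRO} studied three
such controllers, built on the power-balance parameterization of \cite{ROB} and
the least squares estimator of \cite{ORA}. Their main result
\cite[Propositions 3--5]{CRO} assumes interval excitation (IE). It asserts
global exponential stability (GES) for a variant of the Slotine--Li controller
\cite{SL88}, global uniform asymptotic stability (GUAS) for a PID-like
controller, and GES for a modification of the latter. We call these controllers
A, B and C.

The three cases are treated separately in \cite{CRO}. For A the reader is
referred to \cite{RO}. For B the authors apply Matrosov's theorem in the manner
of Paden and Panja \cite{PP}. This takes three derivatives of the energy, two
derivatives of a determinant produced by the estimator, and a bounded third
derivative of the reference. For C they bound a Lyapunov function and its
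derivative by three quadratic forms, under three gain conditions. We know of no
other proof of the statements on B and C.

The proof given here has two ingredients.
\begin{enumerate}
\item[\textbf{M1}] One energy inequality, valid for all three controllers,
bounds the errors and dissipates the velocity and parameter errors. The energy
functions are those of \cite{SL88,CRO}; the normalized cross term used for C
goes back to Tomei \cite{TOM}.
\item[\textbf{M2}] For B and C, the position error plus the momentum error
obeys a stable first-order equation whose inputs are the dissipated signals.
Adding a small multiple of its squared norm to the energy gives exponential
decay.
\end{enumerate}
The closest antecedent of \textbf{M2} is the position--momentum cross term of
Wen and Bayard \cite{WB}, which reappears when our square is expanded. Keeping
the square makes positivity automatic, and using \textbf{M1} first reduces all
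the other terms to one bounded matrix. Similar coordinates are used in
passivity-based integral control (see \cite{CMS} and its references), and the
reasoning is a form of the output injection argument of adaptive control
\cite{SB}. Strict Lyapunov functions for related finite-time set-point
controllers are constructed in \cite{CML}, which also stresses that excitation
depends on the trajectory. That well-excited adaptive systems can fail to be
GES was shown for model reference schemes in \cite{JALG}.

Relative to \cite{CRO}, and under its hypotheses, we obtain the following.
\begin{enumerate}
\item[\textbf{C1}] One elementary argument gives GES for A, GUAS for B and the
exponential estimate for C. It uses only first derivatives of the Lyapunov
functions and a single, weaker, gain condition. The properties of the estimator
are proved as well.
\item[\textbf{C2}] Controller B satisfies the same exponential estimate as C,
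which is more than \cite{CRO} claims.
\item[\textbf{C3}] For B and C our overshoot constant depends on the size of the
initial error, and we prove that this dependence cannot be removed. Thus
\cite[Proposition 5]{CRO} is true as a statement of exponential convergence from
arbitrary initial errors, and false if one pair of constants must serve for all
of them.
\end{enumerate}

Section \ref{sec2} describes the plant and the controllers, and Section
\ref{sec3} the estimator. The stability proof is in Section \ref{sec4}. Section
\ref{sec5} and the Appendix concern \textbf{C3} only and are not used in that
proof. Section \ref{sec6} concludes.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm
and the induced matrix norm, $\col$ for a stacked column and $\adj$ for the
adjugate. Positive definite matrices are understood to be symmetric.

\section{System Dynamics and Problem Formulation}\label{sec2}

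\subsection{System dynamics}

The plant, with coordinates $q\in\rea^n$ and input $\tau\in\rea^n$, is
\begin{equation}\label{plant}
M(q)\ddot q+C(q,\dot q)\dot q+\nabla U(q)+\mathcal R\dot q=\tau .
\end{equation}
Its inertia matrix, potential energy and viscous friction matrix are
\[
M=\sum_{i=1}^{\ell}\theta_{M_i}M_i(q),\qquad
U=\sum_{j=1}^{r}\theta_{U_j}U_j(q),\qquad
\mathcal R=\diag\{\theta_{F_1},\dots,\theta_{F_n}\}>0,
\]
where $M_i,U_j$ are known $C^1$ functions and
$\theta=\col(\theta_M,\theta_U,\theta_F)\in\rea^w$ is unknown. The matrix $C$ is
formed from the Christoffel symbols of $M$, so that
\begin{equation}\label{skew}
\dot M=C+C^\top .
\end{equation}
The standing hypotheses, taken from \cite{CRO}, are as follows.

\begin{assumption}\label{ass1}
There are constants $\underline m,\overline m,k_C>0$ with
$\underline m I\le M(q)\le\overline m I$ and
$\|C(q,\dot q)\|\le k_C\|\dot q\|$ for all $q,\dot q$. The reference
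$q_\star(t)$ is $C^2$, and $q_\star,\dot q_\star,\ddot q_\star$ are bounded.
\end{assumption}

Collecting the coefficients of $\theta$ defines a continuous $n\times w$ matrix
$Y$ by
\begin{equation}\label{reg}
Y(q,\dot q,v,\dot v)\theta=M(q)\dot v+C(q,\dot q)v+\nabla U(q)+\mathcal R\dot q .
\end{equation}

\subsection{Problem formulation}

Put $\tq=q-q_\star$, $s=\dot{\tq}+K_S\tq$ and $\dot q_r=\dot q_\star-K_S\tq$,
and abbreviate $Y=Y(q,\dot q,\dot q_r,\ddot q_r)$. All three controllers of
\cite{CRO} have the form
\begin{equation}\label{ctrl}
\begin{aligned}
\tau&=k_IY\hat\theta-K_Ds-K_P\tq,\\
\dot{\hat\theta}&=-k_I\Gamma Y^\top(\beta s+\varphi)
 +\Gamma\Delta(\caly-k_I\Delta\hat\theta).
\end{aligned}
\end{equation}
Here $k_I>0$, the matrices $K_P,K_D,\Gamma$ are positive definite, and
$\Delta\in\rea$, $\caly\in\rea^w$ are generated as in Section \ref{sec3}. The
three choices are
\begin{enumerate}
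\item[\textbf{A}] $K_S>0$, all gain matrices diagonal, $\beta=1$ and $\varphi=0$;
\item[\textbf{B}] $K_S=0$, $\beta=1$ and $\varphi=0$;
\item[\textbf{C}] $K_S=0$, $\beta>\beta_\star$ and $\varphi=2\tq/(1+2\|\tq\|^2)$.
\end{enumerate}
With $k_P=\lambda_{\min}\{K_P\}$ and $k_D=\lambda_{\min}\{K_D\}$, the threshold is
\begin{equation}\label{beta}
\beta_\star:=\frac1{k_D}\Big(\frac{b^2}{2k_P}+2\overline m+\frac{k_C}{\sqrt2}\Big),
\qquad b:=\|K_D\|+k_C\sup_t\|\dot q_\star(t)\| .
\end{equation}
The condition in \cite{CRO} is $\beta>\max\{\beta_1,\beta_2,\beta_3\}$, where
$\sup_t\beta_3=\beta_\star+2\overline m/k_D$. Hence every gain admitted there is
admitted here.

The problem is to estimate the decay of
\[
x:=\col(\tq,s,\tth),\qquad \tth:=\hat\theta-\theta/k_I .
\]
Note that $s=\dot{\tq}$ for B and C.

\section{Background Material}\label{sec3}

The constructions in this section are due to \cite{ROB,ORA}. We include proofs
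so that nothing has to be imported.

\subsection{The power-balance regression equation}

Define the vectors in $\rea^w$
\[
h=\col\big(\tfrac12\dot q^\top M_1\dot q,\dots,\tfrac12\dot q^\top M_\ell\dot q,
U_1,\dots,U_r,0_n\big),\qquad
d=\col(0_{\ell+r},\dot q_1^2,\dots,\dot q_n^2),
\]
and, for $\lambda>0$, the filters\footnote{The friction entries are misprinted
in \cite[(9), (13)]{CRO}. The power lost to friction is
$\sum_k\theta_{F_k}\dot q_k^2$, which dictates the vector $d$.}
\begin{equation}\label{filt}
\dot y=-\lambda y+\dot q^\top\tau,\qquad \dot\Omega=-\lambda\Omega+\dot h+d .
\end{equation}
They are initialized with $y(0)=\Omega(0)^\top\theta$, for instance at zero.
Multiplying \eqref{plant} by $\dot q^\top$ and using \eqref{skew} gives
$\dot q^\top\tau=(\dot h+d)^\top\theta$. Therefore $y=\Omega^\top\theta$ at all
times.

\subsection{The scalar regression equations}

For $\alpha,f_0,\beta_0>0$ and $\rho\ge1/f_0$, set
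$\beta_F=\beta_0(1-\|F\|/\rho)$ and
\begin{equation}\label{ls}
\begin{aligned}
\dot{\hat\mu}&=\alpha F\Omega(y-\Omega^\top\hat\mu), & \hat\mu(0)&=\mu_0,\\
\dot F&=-\alpha F\Omega\Omega^\top F+\beta_FF, & F(0)&=I/f_0,\\
\dot z&=-\beta_Fz, & z(0)&=1 .
\end{aligned}
\end{equation}
The signals used in \eqref{ctrl} are
\[
\Delta=\det\{I-zf_0F\},\qquad \caly=\adj\{I-zf_0F\}(\hat\mu-zf_0F\mu_0).
\]
The excitation hypothesis of \cite{CRO} is a condition on the solution,
involving two constants $t_c,c_c>0$.

\begin{assumption}[IE]\label{ass2}
$\int_0^{t_c}\Omega\Omega^\top dt\ge c_cI$.
\end{assumption}

\begin{lemma}\label{lem}
As long as the solution exists, $\caly=\Delta\theta$ and $0\le\Delta\le1$, and
$\hat\mu,F,z$ remain bounded on bounded time intervals. Under Assumption
\ref{ass2},
\begin{equation}\label{dmin}
\Delta(t)\ge\Delta_{\min}:=\Big(\frac{\alpha c_c}{f_0+\alpha c_c}\Big)^{w}
\qquad\text{for } t\ge t_c .
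\end{equation}
\end{lemma}

\begin{proof}
Since $z>0$, we may define
\[
P(t)=f_0I+\alpha\int_0^t z^{-1}\Omega\Omega^\top\ \ge f_0I .
\]
Then $\frac{d}{dt}(zP)=-\beta_FzP+\alpha\Omega\Omega^\top$. So $(zP)^{-1}$ solves
the same Riccati equation as $F$, with the same coefficients
$\Omega(t),\beta_F(t)$ and initial value, and hence $zF=P^{-1}$. Together with
$y=\Omega^\top\theta$ this gives $\frac{d}{dt}[P(\hat\mu-\theta)]=0$, that is,
\[
\hat\mu-f_0P^{-1}\mu_0=(I-f_0P^{-1})\theta .
\]
Thus $\hat\mu$ is bounded and $\caly=\Delta\theta$, with
$\Delta=\det\{I-f_0P^{-1}\}\in[0,1]$.

Next, $z\|F\|\le1/f_0\le\rho$ yields $-\beta_0z\le\dot z\le\beta_0(1-z)$. Hence
$e^{-\beta_0t}\le z\le1$ and $\|F\|\le e^{\beta_0t}/f_0$. Finally, $z\le1$ and
Assumption \ref{ass2} give $P\ge(f_0+\alpha c_c)I$ for $t\ge t_c$, which proves
\eqref{dmin}.
\end{proof}

\section{Stability of the Three Composite Adaptive Controllers}\label{sec4}

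\begin{proposition}\label{main}
Let Assumption \ref{ass1} hold, and close the loop around \eqref{plant} with
\eqref{ctrl}, \eqref{filt} and \eqref{ls}, using any of the choices A, B, C.
\begin{enumerate}
\item[(i)] Every solution extends to $[0,\infty)$, and there is a constant
$\kappa_0$, common to all solutions, such that
$\|x(t)\|\le\kappa_0\|x(t_0)\|$ for $t\ge t_0\ge0$.
\item[(ii)] Fix $t_c,c_c>0$. There are $\gamma>0$ and, for each $R>0$, a number
$\kappa(R)$ such that every solution satisfying Assumption \ref{ass2} obeys
\begin{equation}\label{exp}
\|x(t)\|\le\kappa(R)\,e^{-\gamma(t-t_0)}\|x(t_0)\|
\qquad\text{whenever } t\ge t_0\ge0,\ \ \|x(t_0)\|\le R .
\end{equation}
\item[(iii)] For controller A, $\kappa(R)$ can be taken independent of $R$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{skew}, \eqref{reg} and $\caly=\Delta\theta$, the error equations are
$\dot{\tq}=s-K_S\tq$ and
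\begin{align}
\tfrac{d}{dt}(Ms)&=(C^\top-K_D)s-K_P\tq+k_IY\tth,\label{mom}\\
\Gamma^{-1}\dot{\tth}&=-k_IY^\top(\beta s+\varphi)-k_I\Delta^2\tth .\label{par}
\end{align}

\emph{Step 1: the energy.} Let
\[
H=\tfrac12s^\top Ms+\tfrac12\tq^\top K_P\tq,\qquad
V=\beta H+\varphi^\top Ms+\tfrac12\tth^\top\Gamma^{-1}\tth .
\]
From \eqref{skew} and \eqref{mom},
$\dot H=-s^\top K_Ds-\tq^\top K_PK_S\tq+k_Is^\top Y\tth$. The terms containing
$Y$ cancel in $\dot V$, leaving
\begin{align*}
\dot V&=-\beta s^\top K_Ds-\beta\tq^\top K_PK_S\tq-k_I\Delta^2\|\tth\|^2+N,\\
N&:=\dot\varphi^\top Ms+\varphi^\top(C^\top-K_D)s-\varphi^\top K_P\tq .
\end{align*}
For A and B we have $\varphi=0$ and $N=0$. For C,
\[
\|\varphi\|\le\tfrac1{\sqrt2},\qquad
\varphi^\top K_P\tq\ge\tfrac{k_P}2\|\varphi\|^2,\qquad
\|C^\top-K_D\|\le b+k_C\|s\|,\qquad
\|\dot\varphi\|\le2\|s\| .
\]
The last bound holds because $\partial\varphi/\partial\tq$ is symmetric, with
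eigenvalues among $2/(1+a)$ and $2(1-a)/(1+a)^2$, where $a=2\|\tq\|^2$.
Maximizing over $\|\varphi\|$ in the middle expression below gives
\[
N\le\Big(2\overline m+\frac{k_C}{\sqrt2}\Big)\|s\|^2
 +b\|\varphi\|\|s\|-\frac{k_P}2\|\varphi\|^2\le\beta_\star k_D\|s\|^2 .
\]
Moreover, $b\ge k_D$ and the arithmetic--geometric mean inequality in
\eqref{beta} give $\beta_\star\ge2\sqrt{\overline m/k_P}$, so that
\[
|\varphi^\top Ms|\le2\sqrt{\overline m}\,\|\tq\|\sqrt{s^\top Ms}
\le2\sqrt{\overline m/k_P}\;H\le\beta_\star H .
\]
Since $\beta>\beta_\star$ for C, in all three cases there are $c_1,c_2,c_3>0$ with
\begin{equation}\label{diss}
c_1\|x\|^2\le V\le c_2\|x\|^2,\qquad
\dot V\le-c_3\|s\|^2-\tq^\top K_PK_S\tq-k_I\Delta^2\|\tth\|^2\le0 .
\end{equation}
This gives the bound in (i) with $\kappa_0=\sqrt{c_2/c_1}$. In turn
$q,\dot q,\tau,\ddot q$ are bounded, hence so are $y$ and $\Omega$. By Lemma
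\ref{lem} no state escapes in finite time, and (i) is proved.

\emph{Step 2: the filter.} Let Assumption \ref{ass2} hold, let
$\|x(t_0)\|\le R$, and take $t\ge t_1:=\max\{t_0,t_c\}$. With
$u=\col(s,\tth)$, \eqref{dmin} and \eqref{diss} give $\dot V\le-c_4\|u\|^2$,
where $c_4=\min\{c_3,k_I\Delta_{\min}^2\}$. For B and C, put
\[
\xi:=\tq+Ms .
\]
Adding $\dot{\tq}=s$ to \eqref{mom} and substituting $\tq=\xi-Ms$, we get
\begin{equation}\label{xi}
\dot\xi=-K_P\xi+Gu,\qquad
G=\begin{bmatrix}I+K_PM+C^\top-K_D&\ k_IY\end{bmatrix}.
\end{equation}
The matrix $G$ is continuous in $(x,q_\star,\dot q_\star,\ddot q_\star)$ and
$\|x\|\le\kappa_0R$, so $\|G\|\le L$ for some $L=L(R)>0$. By Young's inequality,
\[
\tfrac{d}{dt}\|\xi\|^2\le-k_P\|\xi\|^2+\frac{L^2}{k_P}\|u\|^2 .
\]
With $\epsilon=c_4k_P/(2L^2)$, the function $W=V+\epsilon\|\xi\|^2$ therefore
satisfies
\[
\dot W\le-\tfrac12c_4\|u\|^2-\epsilon k_P\|\xi\|^2 .
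\]
As $M$ is bounded, both $W$ and $\|u\|^2+\|\xi\|^2$ lie between positive
multiples of $\|x\|^2$. Hence $\dot W\le-2\gamma_RW$ for some $\gamma_R>0$. For A
we have $K_PK_S>0$, so \eqref{dmin} and \eqref{diss} give this inequality
directly, with $W=V$ and $\gamma_R$ independent of $R$.

Integrate from $t_1$, and use (i) on $[t_0,t_1]$, whose length is at most $t_c$.
We obtain $a_R\ge1$ such that
\begin{equation}\label{ball}
\|x(t)\|\le a_Re^{-\gamma_R(t-t_0)}\|x(t_0)\|\qquad\text{for all } t\ge t_0 .
\end{equation}
For A neither constant depends on $R$, which proves (ii) and (iii) in that case.

\emph{Step 3: a common rate.} Choose $T_R\ge0$ with
$a_Re^{-\gamma_RT_R}R\le1$, so that $\|x(t_0+T_R)\|\le1$. Use (i) up to time
$t_0+T_R$, and \eqref{ball} with radius $1$ from then on. This gives \eqref{exp}
with $\gamma=\gamma_1$ and $\kappa(R)=\kappa_0a_1e^{\gamma_1T_R}$.
\end{proof}

\begin{remark}\label{rem}
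In \cite{CRO} the error equations are viewed as a time-varying system in $x$
alone, with $\Delta$ a given function of time. The proof applies unchanged to
that system, from any initial time and state, for any continuous
$\Delta(t)\in[0,1]$ satisfying \eqref{dmin}. Part (iii) is then
\cite[Proposition 3]{CRO}. For B, parts (i) and (ii) give uniform global
stability and uniform global attractivity, which is \cite[Proposition 4]{CRO}.
For C, \eqref{exp} with $t_0=0$ is inequality (36) of
\cite[Proposition 5]{CRO}, with $\rho_5=\gamma$ and $\rho_4=\kappa(R)$ for any
$R\ge\|x(0)\|$.
\end{remark}

\section{Sharpness of the Exponential Estimate}\label{sec5}

The proof of \cite[Proposition 5]{CRO} arrives at constants independent of the
initial error by treating the least eigenvalue of a certain matrix as a positive
constant. However, the first diagonal entry of that matrix is
$2k_P/(1+2\|\tq\|^2)$ \cite[(57)]{CRO}, which has infimum zero. No other argument
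can close this gap, because adapting the friction coefficients limits the speed
of the plant.

\subsection{A speed limit for the PID-like controllers}

\begin{proposition}\label{slow}
Let Assumption \ref{ass1} hold and use controller B or C. There is $c>0$ such
that, for all $R\ge1$, every solution with $\|x(0)\|\le R$ satisfies
\[
\|\tq(t)-\tq(0)\|\le c(1+t)\sqrt R\qquad\text{for all } t\ge0 .
\]
Consequently, on a family of solutions with $x(0)=\col(\tq(0),0,0)$ and
$\|\tq(0)\|\to\infty$, no estimate $\|x(t)\|\le\kappa e^{-\gamma t}\|x(0)\|$
holds with common constants $\kappa,\gamma>0$.
\end{proposition}

\begin{proof}
Let $e_F=\col(0_{\ell+r},1,\dots,1)$. By \eqref{reg},
$Ye_F=\dot q=s+\dot q_\star$. Multiplying \eqref{par} by $e_F^\top/k_I$ gives
\[
(s+\dot q_\star)^\top(\beta s+\varphi)
=-\frac1{k_I}\frac{d}{dt}\big(e_F^\top\Gamma^{-1}\tth\big)-\Delta^2e_F^\top\tth .
\]
Since $\dot q_\star$ and $\varphi$ are bounded, the left side is at least
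$\frac\beta2\|s\|^2$ minus a constant. On the right, $\|\tth\|\le\kappa_0R$ and
$\Delta^2\le1$. Integration yields $\int_0^t\|s\|^2\le c^2(1+t)R$ for a suitable
$c$. The first claim follows from $s=\dot{\tq}$ and the Cauchy--Schwarz
inequality.

For the stated family take $R=\|\tq(0)\|=\|x(0)\|$. A common estimate would imply
\[
1-c(1+t)/\sqrt R\le\kappa e^{-\gamma t}.
\]
Letting first $R\to\infty$ and then $t\to\infty$ gives a contradiction.
\end{proof}

This proof also applies to the time-varying system of Remark \ref{rem}. For B
and C that system is therefore never GES, whatever the plant and the reference.

\subsection{A counterexample with uniform excitation}

In the complete closed loop $\Delta$ depends on the solution, so one could still
hope for a uniform estimate among the solutions that share the constants
$t_c,c_c$. A single link turning in a horizontal plane rules this out.

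\begin{proposition}\label{ex}
Consider the plant $\theta_1\ddot q+\theta_2\dot q=\tau$ with
$\theta=\col(1,1)$ and $q_\star=0$. Use controller B, or controller C with any
admissible $\beta$. Take $K_P=K_D=k_I=1$, $\Gamma=I$, $y(0)=0$, $\Omega(0)=0$
and any admissible estimator gains. For all large $R$, the solution with
$x(0)=\col(R,0,0_2)$ satisfies Assumption \ref{ass2} with $t_c=c_c=1$. Hence
\eqref{exp} cannot hold with $\kappa$ independent of $R$, for any $\gamma>0$.
\end{proposition}

The excitation is verified in the Appendix. The last assertion then follows from
Proposition \ref{slow}.

\section{Conclusions}\label{sec6}

The energy inequality \eqref{diss} and the filter equation \eqref{xi} suffice to
analyze the three controllers of \cite{CRO}. Under Assumption \ref{ass1} and IE
with fixed constants, each converges exponentially at a rate independent of the
initial error. The Slotine--Li type controller also has a uniform overshoot
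constant, while the PID-like controllers in general do not. In particular, the
extra adaptation term that distinguishes C from B is not needed for exponential
convergence, and it does not produce GES.

\appendix
\section{Proof of Proposition \ref{ex}}

Here $Y=[\,0\ \ \dot q\,]$, so $\tth_1\equiv0$ and
\[
\ddot q=-q-\dot q+\tth_2\dot q,\qquad
\dot{\tth}_2=-\dot q(\beta\dot q+\varphi)-\Delta^2\tth_2,\qquad
\dot\Omega=-\lambda\Omega+\col(\dot q\ddot q,\dot q^2).
\]
Put $\delta=R^{-1/2}$ and $D=\diag\{\delta^{-2},\delta^{-1}\}$, and rescale:
\[
\sigma=t/\delta,\qquad X=\delta^2q,\qquad \nu=\delta\dot q,\qquad
Z=\delta\tth_2,\qquad \omega=D^{-1}\Omega .
\]
With a prime denoting $d/d\sigma$, the equations become
\begin{gather*}
X'=\delta^2\nu,\qquad \nu'=-X+Z\nu-\delta\nu,\qquad
Z'=-\beta\nu^2-\delta(\nu\varphi+\Delta^2Z),\\
\omega'=\col(\nu\nu',\nu^2)-\delta\lambda\omega ,
\end{gather*}
with $X(0)=1$ and the other variables starting at zero. Since $|\varphi|\le1$
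and $0\le\Delta\le1$, the right-hand sides differ by $O(\delta)$, uniformly on
bounded sets, from the polynomial vector field obtained for $\delta=0$. Let
$[0,\sigma_0]$, $\sigma_0>0$, be an interval on which the solution for
$\delta=0$ exists. By Gronwall's inequality, the rescaled solutions converge to
it uniformly on this interval as $\delta\to0$.

The limit has $\nu=-\sigma+O(\sigma^2)$, and so
\[
\omega_1=\tfrac12\sigma^2+O(\sigma^3),\qquad
\omega_2=\tfrac13\sigma^3+O(\sigma^4).
\]
These two functions are linearly independent, so their Gram matrix on
$[0,\sigma_0]$ is positive definite. By uniform convergence there is $g>0$ with
$\int_0^{\sigma_0}\omega\omega^\top d\sigma\ge gI$ for all small $\delta$. For
all sufficiently small $\delta$ we conclude that
\[
\int_0^1\Omega\Omega^\top dt
\ \ge\ \delta D\Big(\int_0^{\sigma_0}\omega\omega^\top d\sigma\Big)D
\ \ge\ g\delta D^2\ \ge\ \frac g\delta I\ \ge\ I .
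\]
This is Assumption \ref{ass2} with $t_c=c_c=1$. \qed

\end{document}
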